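\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OT}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Sample Complexity of Wasserstein Rate-Distortion-Perception Functions for Bounded Sources under Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solvers for the rate-distortion-perception (RDP) function work on finite alphabets, and a grid for a continuous source grows exponentially with the dimension. Random samples seem to offer no escape, since the Wasserstein distance in the perception constraint cannot be estimated at a dimension-free rate. We prove that the RDP function can. Consider a source in the unit ball of $\R^d$, squared-error distortion, and any bounded lower semicontinuous transport cost that is nonnegative and vanishes on the diagonal. Let $\lambda$ and $\gamma$ be the multipliers of distortion and perception. The RDP Lagrangian of $n$ samples has root-mean-square error $O((1+\lambda)^2e^{\lambda}/\sqrt n)$, for all $d$ and $\gamma$. For total variation and for $W_p^p$ with $1\le p\le2$, we determine the number of samples that any estimator needs to reach a small error $\varepsilon$ in all dimensions, for large $\lambda$ and up to factors polynomial in $\lambda/\varepsilon$. For $W_2^2$ it is $\exp(\lambda+\lambda\gamma/(\lambda+\gamma))$. For the same perception measures, the least distortion at a fixed rate $R>0$ has dimension-free minimax error of order $R/\log n$. Finally, for long blocks of a bounded memoryless source under $W_2^2$ perception, we find the limit of the empirical RDP function at every exponential sample size.
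\end{abstract}

\section{Introduction}

Rate-distortion-perception (RDP) theory asks how far a source can be compressed when the reconstruction must be close to the input and must also resemble a draw from the source \cite{BM}. The answer, for codes with shared randomness, is the information RDP function \cite{TW}. It is the benchmark for perceptual codecs, and the sources for which this benchmark is wanted, such as images, are high-dimensional and known only through samples.

On finite alphabets, the function can be computed by relatives of the Blahut--Arimoto and Sinkhorn algorithms; see the surveys \cite{CK,SSK}. For Wasserstein perception, Chen et al.\ \cite{IAS} wrote the problem as a barycenter problem. Chen, Chen, Niu and Wu \cite{CCNW} relaxed that model and proved an $O(1/n)$ bound after $n$ outer iterations of their IAS-II algorithm, with the transport plan entropically regularized. They treat a continuous source by truncating it and placing it on a grid. Even without perception, the guarantee of \cite{grid} for such a scheme requires on the order of $\varepsilon^{-d-1}$ operations in dimension $d$.

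The obvious alternative to a grid is a random sample. For the classical rate-distortion (RD) function, Harrison and Kontoyiannis \cite{HK} studied the consistency of this plug-in estimator. Yang et al.\ \cite{YENM}, building on \cite{MNW}, obtained an $n^{-1/2}$ bound whose constant grows like $\lambda^{\Theta(d)}$ at slope $\lambda$. Lei et al.\ \cite{Lei} stressed that $n$ samples cannot display a rate above $\log n$. Dimension-free bounds are known for quantizer design \cite{BDL} and for entropic transport between two fixed, independently sampled measures \cite{RS,Stromme}. None of these results covers a perception constraint, and there is a reason to expect it to be fatal. The constraint involves an \emph{unregularized} transport cost. In high dimension, no estimator of a Wasserstein distance has worst-case error of smaller order than $(n\log n)^{-1/d}$ \cite{NWR}. Likewise, the total variation (TV) distance from a continuous source to its empirical measure always equals one.

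In this paper we show that the RDP function does not inherit this obstruction, and we identify what governs its sample complexity instead. Throughout, the source lies in the unit ball and the distortion is squared error. Let $L_\mu(\lambda,\gamma)$ be the least value of $R+\lambda D+\gamma P$ on the RDP surface of the source $\mu$, and let $\mu_n$ be the empirical measure of $n$ samples.

\begin{itemize}
\item For every perception cost in the class of Section~\ref{sec:rdp}, $L_{\mu_n}$ estimates $L_\mu$ with error $O((1+\lambda)^2\sqrt{K/n})$. Here $K\le e^{2\lambda}$ does not depend on the cost or on $\gamma$, and it is polynomial in $\lambda$ for sources of fixed intrinsic dimension (Theorem~\ref{thm:main}). Theorem~\ref{thm:surface} transfers this to the constrained functions.
\item For TV and $W_p^p$, $1\le p\le 2$, the number of samples needed for error $\varepsilon$ in all dimensions is $\exp(\Lambda+O(\log(\lambda/\varepsilon)))$, when $\lambda$ is large and $\varepsilon$ is small. The exponent $\Lambda\in[\lambda,2\lambda]$ is given in \eqref{eq:Lambda}. The plug-in estimator attains it and no estimator improves it (Theorems~\ref{thm:sharp} and~\ref{thm:lower}). At a given slope, passing from RD to perfect realism therefore squares the sample size, up to polynomial factors.
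\item For the same costs, the least distortion at a fixed rate $R>0$ and a fixed perception level has dimension-free minimax error $\Theta(R/\log n)$ (Theorem~\ref{thm:rate}).
\item For blocks of length $d$ from a bounded memoryless source, with $W_2^2$ perception and $e^{\tau d}$ samples, the normalized empirical Lagrangian converges to the minimum of the true one and $\tau$ (Theorem~\ref{thm:product}). So the plug-in estimator recovers a point of the surface when $\log n$ exceeds its intercept $R+\lambda D+\gamma P$. Exceeding its rate $R$ is not enough.
\end{itemize}

To our knowledge these are the first finite-sample guarantees for Wasserstein RDP functions, and the sharp exponent is new for the RD function too. For TV and $W_p^p$ they also reduce a bounded source in any dimension to a finite model of the type in \cite{CCNW}, of a size that does not depend on $d$ (Corollary~\ref{cor:alg}).

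Our starting point is the two-coupling structure of \cite{IAS,CCNW}. The unregularized coupling never has to be estimated, because each sample can take its optimal destination along with it. The reconstruction points then depend on the source samples, and we show that the entropic coupling tolerates this dependence. The tools we borrow are linearization of the entropic dual, as in \cite{RS,Stromme}, the Gaussian smoothing method of Catoni and Giulini \cite{CG}, and lower bounds for entropy estimation \cite{VV,WY}. The exact exponent comes from a new tail inequality that holds under every coupling of the source with itself (Lemma~\ref{lem:sharp}).

Section~\ref{sec:rdp} defines the functions under study. Section~\ref{sec:alg} derives their optimality conditions and describes the sampling algorithm. Section~\ref{sec:conv} proves the error bounds, Section~\ref{sec:opt} treats their optimality, and Section~\ref{sec:end} concludes.

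\section{The RDP functions}\label{sec:rdp}

Let $\X$ be a compact subset of the closed unit ball of $\R^d$. It serves as both the source and the reconstruction alphabet. A \emph{perception cost} is a bounded lower semicontinuous function $c:\X^2\to[0,\infty)$ with $c(x,x)=0$. It defines the perception measure
\[
\W(\mu,\nu)=\min\Big\{\int c\,d\Pi:\ \Pi\text{ has marginals }\mu,\nu\Big\}.
\]
Logarithms are natural, $\mu(f)$ means $\int f\,d\mu$, and $C$ denotes absolute constants.

\begin{definition}
For a source $X\sim\mu$ on $\X$ and $R,D,P,\lambda,\gamma\ge0$, let
\begin{align*}
R_\mu(D,P)&=\min\{I(X;Y):\ \E|X-Y|^2\le D,\ \W(\mu,P_Y)\le P\},\\
D_\mu(R,P)&=\min\{\E|X-Y|^2:\ I(X;Y)\le R,\ \W(\mu,P_Y)\le P\},\\
L_\mu(\lambda,\gamma)&=\min\{I(X;Y)+\lambda\E|X-Y|^2+\gamma\W(\mu,P_Y)\},
\end{align*}
where $Y$ ranges over $\X$-valued reconstructions and $P_Y$ is its law.
\end{definition}

Equivalently, one minimizes over \emph{triples} $(X,Y,X')$ with $X\sim\mu$ and $X'\sim\mu$, using $\E c(X',Y)$ in place of $\W$. Only the laws of $(X,Y)$ and $(X',Y)$ matter. We may therefore take $X-Y-X'$ to be a Markov chain, and we do so whenever we pick a triple.

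The laws of all triples form a weakly compact convex set, on which the three criteria are convex and lower semicontinuous. Hence the minima are attained, the achievable $(R,D,P)$ form a convex set, and $L_\mu$ is weakly lower semicontinuous in $\mu$. An independent copy of $X$ achieves $(0,2,0)$, so $0\le L_\mu\le2\lambda$. Also, $L_\mu$ is continuous and nondecreasing in each multiplier, and $4$-Lipschitz in $\lambda$. By the minimax theorem, for every $\ell>0$,
\begin{align}
R_\mu(D,P)&=\sup_{\lambda,\gamma\ge0}\{L_\mu(\lambda,\gamma)-\lambda D-\gamma P\},\label{eq:leg}\\
R^\ell_\mu(D,P):=\min_{D'\ge D}\{R_\mu(D',P)+\ell(D'-D)\}&=\sup_{0\le\lambda\le\ell,\ \gamma\ge0}\{L_\mu(\lambda,\gamma)-\lambda D-\gamma P\}.\label{eq:cap}
\end{align}

We call a cost \emph{standard} if $\X$ is convex and either $c(x,y)=|x-y|^p$ with $1\le p\le2$, or $c(x,y)=\mathbf 1_{x\ne y}$. Then $\W$ is $W_p^p$ or the TV distance. Projecting $y$ onto the segment $[x,x']$ shows that
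\begin{equation}\label{eq:g}
\min_{y\in\X}\{\lambda|x-y|^2+\gamma c(x',y)\}=g(|x-x'|^2),
\end{equation}
where, respectively,
\[
g(v)=\min_{0\le t\le1}\{\lambda t^2v+\gamma(1-t)^pv^{p/2}\}\qquad\text{or}\qquad g(v)=\min\{\lambda v,\gamma\}.
\]
In both cases $g$ is concave and nondecreasing, and $0\le g(v)\le\lambda v$. We set
\begin{equation}\label{eq:Lambda}
\Lambda=\lambda+g(1).
\end{equation}
Thus $\Lambda=\lambda+\lambda\gamma/(\lambda+\gamma)$ for $W_2^2$, and $\Lambda=\lambda+\min\{\lambda,\gamma\}$ for TV.

\begin{remark}
For a standard cost, projecting $Y$ onto a closed convex set that contains the support of $\mu$ increases none of the three criteria. So nothing changes if reconstructions may lie anywhere in $\R^d$. A source in a larger ball is handled by rescaling. Non-convex alphabets include $\{\pm d^{-1/2}\}^d$, on which squared error is four times the normalized Hamming distortion.
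\end{remark}

We will use the Gibbs variational inequality
\begin{equation}\label{eq:DV}
\KL(Q\|Q')\ge \E_Q F-\log\E_{Q'}e^F .
\end{equation}

\section{The sampling algorithm}\label{sec:alg}

Let $X_1,\dots,X_n$ be independent draws from $\mu$, and let $\mu_n=\frac1n\sum_i\delta_{X_i}$. The estimator is $L_{\mu_n}$. The same sample represents the source in the distortion term and in the perception term, and no regularization is added.

\subsection{Barycenter form and potentials}

Let
\[
\OT(\mu,\nu)=\min\{I(X;Y)+\lambda\E|X-Y|^2:\ X\sim\mu,\ Y\sim\nu\}
\]
be the entropic transport cost. Then $L_\mu$ is the value of the barycenter problem
\begin{equation}\label{eq:bary}
L_\mu=\min_\nu J_\mu(\nu),\qquad J_\mu(\nu)=\OT(\mu,\nu)+\gamma\W(\mu,\nu).
\end{equation}

We recall the following facts about entropic transport on a compact space with a Lipschitz cost \cite{Feydy}. Each pair $(\mu,\nu)$ has continuous \emph{potentials} $\phi,\chi$ on $\X$, unique up to opposite additive constants, such that
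\[
\rho(x,y)=\exp\big(\phi(x)+\chi(y)-\lambda|x-y|^2\big)
\]
satisfies
\begin{equation}\label{eq:sch}
\int\rho(x,y)\,\mu(dx)=1\quad(y\in\X),\qquad\int\rho(x,y)\,\nu(dy)=1\quad(x\in\X).
\end{equation}
The optimal coupling has density $\rho$ with respect to $\mu\otimes\nu$, and $\OT(\mu,\nu)=\mu(\phi)+\nu(\chi)$. The cost $\OT$ is weakly continuous, and the right derivative of $t\mapsto\OT(\mu,\nu+t(\nu'-\nu))$ at zero is $\nu'(\chi)-\nu(\chi)$.

Since $|x-y|^2\le4$, the second equation in \eqref{eq:sch} bounds the oscillation of $\phi$ by $4\lambda$. We normalize $\min\phi=0$. The first equation then gives
\begin{equation}\label{eq:bounds}
0\le\phi\le4\lambda,\qquad|\chi|\le4\lambda,\qquad\rho\le e^{8\lambda}.
\end{equation}
Define
\[
\psi(x')=\min_{y\in\X}\{\chi(y)+\gamma c(x',y)\},\qquad
\varrho(x,y,x')=e^{\phi(x)+\psi(x')-\lambda|x-y|^2-\gamma c(x',y)} .
\]
Then $\varrho(x,y,x')\le\rho(x,y)$. Moreover $|\psi|\le4\lambda$, because $c\ge0$ and $c(x',x')=0$.

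Let $\Pi$ be a law on $\X^2$ with first marginal $\mu$ and second marginal $\nu$. We call it \emph{stationary} if the potentials of $(\mu,\nu)$ satisfy $\psi(x')=\chi(y)+\gamma c(x',y)$ for $\Pi$-almost every $(x',y)$. The next lemma extends Csisz\'ar's optimality conditions for the RD function \cite{Csiszar}.

\begin{lemma}\label{lem:dual}
A stationary $\Pi$ exists. Every stationary $\Pi$ satisfies $L_\mu=\mu(\phi+\psi)$, and for every source $\mu'$,
\begin{equation}\label{eq:weak}
L_{\mu'}\ge\mu'(\phi+\psi)-\KL(\mu'\|\mu).
\end{equation}
\end{lemma}

\begin{proof}
By compactness, some $\Pi$ with first marginal $\mu$ minimizes $\OT(\mu,\nu)+\gamma\Pi(c)$. Differentiating towards another such law $\Pi'$ gives $\int(\chi+\gamma c)\,d\Pi'\ge\int(\chi+\gamma c)\,d\Pi$. Take $\Pi'$ on the graph of a Borel selection of minimizers in the definition of $\psi$. The left side is then $\mu(\psi)$, which forces stationarity.

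For a triple with source $\mu'$, the Markov property and \eqref{eq:DV} give
\[
I(X;Y)+\KL(\mu'\|\mu)=\KL(P_{XYX'}\|\mu\otimes P_{YX'})\ge\E\log\varrho(X,Y,X'),
\]
since $\int\varrho(x,y,x')\mu(dx)\le1$. Rearranging proves \eqref{eq:weak}. In particular $L_\mu\ge\mu(\phi+\psi)$. Conversely, stationarity gives $L_\mu\le\OT(\mu,\nu)+\gamma\Pi(c)=\mu(\phi+\psi)$.
\end{proof}

\subsection{Reduction to a finite model}

The source $\mu_n$ is finite, but its reconstruction alphabet need not be. For standard costs, Maurey's sampling argument \cite{Pisier} supplies a finite one. Let $\X_k$ be the set of averages of $k$ sample points, with repetitions allowed. Let $L^{(k)}_{\mu_n}$ be the Lagrangian of $\mu_n$ with $Y$ restricted to $\X_k$.

\begin{lemma}\label{lem:finite}
For a standard cost, $0\le L^{(k)}_{\mu_n}-L_{\mu_n}\le\lambda/k+\gamma/\sqrt k$.
\end{lemma}

\begin{proof}
Take an optimal triple with $Y$ in the convex hull of the sample. Write $Y$ as a convex combination of sample points, using the trivial combination when $Y$ is itself a sample point. Draw $k$ points independently with these weights and call their average $Y'$. Then $I(X;Y')\le I(X;Y)$. Given the triple, $Y'$ has mean $Y$ and total variance at most $1/k$, so the distortion grows by at most $1/k$. By Jensen's inequality and subadditivity of $v^{p/2}$, the cost $|X'-Y|^p$ grows on average by at most $k^{-p/2}$. The TV cost does not grow.
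\end{proof}

\begin{algorithm}[ht]
\caption{Sampling algorithm for a standard cost}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples from $\mu$, multipliers $\lambda,\gamma$, integers $n,k$, tolerance $\varepsilon$.
\STATE Draw $X_1,\dots,X_n$ and compute their Gram matrix.
\STATE From it, form the distortion and cost matrices between the sample and $\X_k$.
\STATE Solve the finite convex program for $L^{(k)}_{\mu_n}$ to accuracy $\varepsilon/3$.
\RETURN the value found.
\end{algorithmic}
\end{algorithm}

The program in Algorithm~\ref{alg} is the Lagrangian form of the unregularized finite Wasserstein model of \cite{CCNW}, with $n$ source letters and at most $n^k$ reconstruction letters. It remains to decide how large $n$ must be.

\section{Convergence Analysis}\label{sec:conv}

\subsection{General perception costs}

We first show that the random fluctuations are small, so that only the bias is at issue.

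\begin{lemma}\label{lem:conc}
For all real $t$, $\E\exp(t(L_{\mu_n}-\E L_{\mu_n}))\le\exp(18\lambda^2t^2/n)$. In particular, $\operatorname{Var}L_{\mu_n}\le36\lambda^2/n$.
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ be finitely supported sources at TV distance $\delta$, and put $\alpha_t=(1-t)\alpha+t\beta$. Let $1/h$ be an integer and $t\in\{h,2h,\dots,1-h\}$. Bounding relative entropy by the chi-square divergence,
\[
\KL(\alpha_{t+h}\|\alpha_t)\le h^2\sum_x\frac{(\beta(x)-\alpha(x))^2}{\alpha_t(x)}\le h^2\Big(\frac1t+\frac1{1-t}\Big).
\]
Apply Lemma~\ref{lem:dual} at each $\alpha_t$ and add the inequalities. As $\phi+\psi$ has oscillation at most $12\lambda$, we get
\[
L_\beta\ge L_{\alpha_h}-12\lambda\delta-2h(1+\log(1/h)).
\]
Let $h\to0$ and use lower semicontinuity. By symmetry, $|L_\alpha-L_\beta|\le12\lambda\delta$. Changing one sample therefore changes $L_{\mu_n}$ by at most $12\lambda/n$, and the bounded differences inequality \cite{BLM} applies.
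\end{proof}

The next lemma says that the first equation in \eqref{eq:sch} survives sampling, as an upper bound and for all $y$ at once, after large values of $\rho$ are damped.

\begin{lemma}\label{lem:pac}
Let $\rho$ belong to any pair $(\mu,\nu)$, let $T>0$, and put
\[
S_T=\max_{y\in\X}\frac1n\sum_{i=1}^n\frac{\rho(X_i,y)}{1+\rho(X_i,y)/T}.
\]
Then $\E\log S_T\le111\lambda^2T/n$.
\end{lemma}

\begin{proof}
Write $\rho(x,y)=b(x)e^{\langle\xi(x),v(y)\rangle}$ with
\[
b(x)=e^{\phi(x)-\lambda|x|^2},\qquad\xi(x)=(x,1),\qquad v(y)=(2\lambda y,\ \chi(y)-\lambda|y|^2).
\]
Here $|\xi|^2\le2$, and $|v|^2\le29\lambda^2$ by \eqref{eq:bounds}. Put $\delta=e^{-2}/T$. For $z\in\R^{d+1}$ define
\[
f_z(x)=b(x)e^{\langle\xi(x),z\rangle-|\xi(x)|^2/2},\qquad
U(z)=\sum_i\log(1+\delta f_z(X_i))-n\delta\mu(f_z).
\]
Independence gives $\E e^{U(z)}\le1$. So the average $\Xi$ of $e^{U(z)}$ over $z\sim N(0,I)$ satisfies $\E\log\Xi\le0$.

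Fix the sample and $y$, and let $\E_z$ average over $z\sim N(v(y),I)$. By \eqref{eq:DV},
\[
\E_zU(z)\le|v(y)|^2/2+\log\Xi\le15\lambda^2+\log\Xi .
\]
Under this law $f_z(x)=\rho(x,y)Z$, where $Z$ is lognormal with $\E_zZ=1$ and $\E_zZ^2\le e^2$. Hence $\E_z\mu(f_z)=1$. For $a\ge0$, Jensen's inequality under the law weighted by $Z$ gives
\[
\E_z\log(1+aZ)\ge\E_z\frac{aZ}{1+aZ}\ge\frac a{1+e^2a}.
\]
Take $a=\delta\rho(X_i,y)$, sum over $i$, and maximize over $y$. This yields $n\delta(S_T-1)\le15\lambda^2+\log\Xi$. Since $\log S_T\le S_T-1$ and $15e^2<111$, the claim follows.
\end{proof}

Now fix a stationary $\Pi$ for $\mu$ and define
\begin{equation}\label{eq:omega}
s(x,x')=\max_{y\in\X}\log\varrho(x,y,x'),\qquad
\omega(T)=\sup_{X\sim\mu,\ X'\sim\mu}\E\log\big(1+e^{s(X,X')}/T\big).
\end{equation}
The supremum is over all couplings. Note that $s\le8\lambda$. This single quantity controls the bias in both directions.

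\begin{theorem}\label{thm:bias}
For every source on $\X$, every perception cost and every $T\ge1$,
\[
-\omega(T)-111\lambda^2\frac Tn\ \le\ \E L_{\mu_n}-L_\mu\ \le\ 3(1+12\lambda)\Big(\omega(T)+\frac Tn\Big).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix the sample and an optimal triple for $\mu_n$. Apply \eqref{eq:DV} to $I(X;Y)=I(X;Y,X')$ with $e^F=\varrho/(1+\varrho/T)$. Since $\varrho\le\rho$, the mean of $e^F$ under $\mu_n\otimes P_{YX'}$ is at most $S_T$. With $f=\log(1+e^s/T)$ we obtain
\[
L_{\mu_n}\ge\mu_n(\phi+\psi)-\int f\,dP_{XX'}-\log S_T.
\]
The law $P_{XX'}$ couples $\mu_n$ with itself. By Birkhoff's theorem, the integral is at most $\frac1n\sum_if(X_i,X_{\sigma(i)})$, where $\sigma$ is the first permutation that maximizes this sum. Let $J$ be a uniform index independent of the sample. Given the sample, $X_J$ and $X_{\sigma(J)}$ both have law $\mu_n$. Unconditionally they both have law $\mu$, although $\sigma$ depends on the sample. So the expected integral is at most $\omega(T)$. Lemmas~\ref{lem:dual} and~\ref{lem:pac} give the lower bound.

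\emph{Upper bound.} Attach to each sample a point $Y_i$ so that the pairs $(X_i,Y_i)$ are independent with law $\Pi$. Let $\nu_n$ be the empirical measure of the $Y_i$, and let $\hat\phi,\hat\chi$ be the potentials of $(\mu_n,\nu_n)$. Put
\[
u_i=\hat\phi(X_i)-\phi(X_i),\qquad v_j=\hat\chi(Y_j)-\chi(Y_j).
\]
By \eqref{eq:bounds}, $|u_i|\le4\lambda$ and $|v_j|\le8\lambda$. Use $\nu_n$ in \eqref{eq:bary} and transport $X_i$ to $Y_i$. Stationarity gives
\begin{equation}\label{eq:up}
L_{\mu_n}\le\OT(\mu_n,\nu_n)+\frac\gamma n\sum_ic(X_i,Y_i)=\mu_n(\phi+\psi)+\frac1n\sum_i(u_i+v_i).
\end{equation}
Let $A_{ij}=\min\{\rho(X_i,Y_j),T\}$ for $i\ne j$, and $A_{ii}=0$. Write $a_i=\frac1n\sum_jA_{ij}$ and $b_j=\frac1n\sum_iA_{ij}$. By \eqref{eq:sch} for $(\mu_n,\nu_n)$,
\[
1=\frac1{n^2}\sum_{i,j}\rho(X_i,Y_j)e^{u_i+v_j}\ge\frac1{n^2}\sum_{i,j}A_{ij}(1+u_i+v_j).
\]
Consequently
\begin{equation}\label{eq:uv}
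\frac1n\sum_i(u_i+v_i)\le\frac1n\sum_i(1-a_i)(1+u_i)+\frac1n\sum_j(1-b_j)v_j.
\end{equation}

To bound the right side, glue the entropic coupling $\rho\,d\mu\,d\nu$ to $\Pi$ along $Y$. In the resulting triple, stationarity gives $\rho(X,Y)=\varrho(X,Y,X')\le e^{s(X,X')}$ almost surely. Therefore
\[
\eta:=\E\min\{1,\rho(X,Y)/T\}\le\omega(T)/\log2 .
\]
Furthermore,
\[
\iint(\rho-T)_+\,d\mu\,d\nu\le\eta,\qquad\iint\min\{\rho,T\}^2\,d\mu\,d\nu\le T\eta .
\]
Given $X_i$, the points $Y_j$ with $j\ne i$ are independent with law $\nu$. By \eqref{eq:sch}, $1-\E[a_i|X_i]$ is nonnegative and has mean at most $\eta+1/n$. Also $\E\operatorname{Var}(a_i|X_i)\le T\eta/n$. Thus
\[
\E|1-a_i|\le\eta+\frac1n+\sqrt{\frac{T\eta}n}\le3\Big(\omega(T)+\frac Tn\Big).
\]
Conditioning on $Y_j$ gives the same bound for $\E|1-b_j|$. Taking expectations in \eqref{eq:up} and \eqref{eq:uv} completes the proof.
\end{proof}

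It remains to bound $\omega$. Suppose $X\sim\mu$, and let $A$ be any event of probability $q>0$ on the same probability space. Write $\E_A$ for expectation given $A$, and put $m=\E_AX$ and $V=\E_A|X-m|^2$. By \eqref{eq:sch}, $e^{-\chi(y)}\ge q\,\E_Ae^{\phi(X)-\lambda|X-y|^2}$. Jensen's inequality then gives
\begin{equation}\label{eq:cond}
\E_A\phi(X)+\chi(y)\le\log(1/q)+\lambda V+\lambda|m-y|^2\qquad\text{for all }y\in\X .
\end{equation}
Let $N(r)$ be the least number of closed balls of radius $r$ that cover the support of $\mu$, and define
\[
K_\lambda=\inf_{r>0}N(r)e^{2\lambda r}.
\]
Taking $r=1$ shows that $1\le K_\lambda\le e^{2\lambda}$. Taking $r=1/\lambda$ shows that $K_\lambda\le e^2N(1/\lambda)$, the scale that appears in \cite{Stromme} for entropic transport.

\begin{lemma}\label{lem:tail}
Let $\rho$ belong to any pair $(\mu,\nu)$, and let $\rho^*(x)=\max_y\rho(x,y)$. Then $\mu\{\rho^*>t\}\le K_\lambda/t$ for all $t>0$, and $\mu(\rho^*)\le(1+8\lambda)K_\lambda$.
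\end{lemma}

\begin{proof}
Partition the support into $N(r)$ Borel cells, each contained in a ball of radius $r$. Let $Y$ be a measurable maximizer of $\rho(X,\cdot)$. Let $A$ be the event that $\rho^*(X)>t$ and $X$ lies in a given cell, and suppose its probability $q$ is positive. Then $V\le r^2$. Substitute $y=Y$ in \eqref{eq:cond} and average over $A$:
\[
\log t\le\E_A\log\rho(X,Y)\le\log(1/q)+2\lambda\E_A\langle X-m,Y\rangle\le\log(1/q)+2\lambda r .
\]
So $q\le e^{2\lambda r}/t$. Summing over the cells proves the tail bound. Finally, \eqref{eq:bounds} gives
\[
\mu(\rho^*)\le\int_0^{e^{8\lambda}}\min\{1,K_\lambda/t\}\,dt\le(1+8\lambda)K_\lambda.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $d$, every source on a compact subset $\X$ of the unit ball of $\R^d$, every perception cost and all $\lambda,\gamma\ge0$,
\[
\big(\E|L_{\mu_n}-L_\mu|^2\big)^{1/2}\le C(1+\lambda)^2\sqrt{K_\lambda/n}\le C(1+\lambda)^2e^\lambda/\sqrt n .
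\]
Moreover, let $\hat\nu$ be a measurably chosen minimizer of $J_{\mu_n}$, and let $\bar\nu=\E\hat\nu$ be its average over the sample. Then
\[
J_\mu(\bar\nu)\le L_\mu+C(1+\lambda)^2\sqrt{K_\lambda/n}.
\]
\end{theorem}

\begin{proof}
Since $e^{s(x,x')}\le\rho^*(x)$, Lemma~\ref{lem:tail} gives $\omega(T)\le(1+8\lambda)K_\lambda/T$. Theorem~\ref{thm:bias} with $T=\sqrt{nK_\lambda}$ and Lemma~\ref{lem:conc} prove the first claim.

For the second, let $\phi,\chi,\rho$ belong to the nonrandom pair $(\mu,\bar\nu)$. Apply \eqref{eq:DV} to the optimal entropic coupling of $\mu_n$ and $\hat\nu$, with $e^F=\rho/(1+\rho/T)$:
\[
\OT(\mu_n,\hat\nu)\ge\mu_n(\phi)+\hat\nu(\chi)-\mu_n(\rho^*)/T-\log S_T .
\]
The first two terms on the right have total mean $\OT(\mu,\bar\nu)$. Lemmas~\ref{lem:pac} and~\ref{lem:tail} bound the other two, with the same choice of $T$. Joint convexity gives $\E\W(\mu_n,\hat\nu)\ge\W(\mu,\bar\nu)$. Hence $J_\mu(\bar\nu)\le\E L_{\mu_n}+C(1+\lambda)^2\sqrt{K_\lambda/n}$, and the first claim finishes the proof.
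\end{proof}

Drawing a fresh batch, solving its barycenter problem and sampling from the solution thus produces a reconstruction law that is nearly optimal for the true source. We now pass to the constrained functions. Put
\[
Z_\ell=\sup_{0\le\lambda\le\ell,\ \gamma\ge0}|L_{\mu_n}(\lambda,\gamma)-L_\mu(\lambda,\gamma)| .
\]

\begin{theorem}\label{thm:surface}
In the setting of Theorem~\ref{thm:main}, let $n\ge2$ and $\ell>0$.
\begin{enumerate}
\item[(a)] $\E Z_\ell\le C(1+\ell)^2\sqrt{(K_\ell+\log n)/n}$.
\item[(b)] If $Z_\ell\le1$, then $|R_{\mu_n}(D,P)-R_\mu(D,P)|\le Z_\ell$ for all $(D,P)$ with $\ell D\ge4(R_\mu(D/2,P)+1)$.
\item[(c)] For every $R>0$,
\[
\E\sup_{P\ge0}|D_{\mu_n}(R,P)-D_\mu(R,P)|\le\frac{4R}{\log n}+\frac{C}{Rn^{1/5}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Define $L(\lambda,\infty)$ as the monotone limit in $\gamma$. Lemma~\ref{lem:conc} and the bias bound pass to this limit by bounded convergence. For each $\lambda\in\{0,\ell/n,\dots,\ell\}$, choose $0=\gamma_0\le\dots\le\gamma_n=\infty$ so that consecutive values of $L_\mu(\lambda,\gamma_j)$ differ by at most $2\ell/n$. By monotonicity in $\gamma$ and the Lipschitz bound in $\lambda$, $Z_\ell$ exceeds the largest error on this grid by at most $10\ell/n$. At each grid point the bias is at most $C(1+\ell)^2\sqrt{K_\ell/n}$. By Lemma~\ref{lem:conc}, the largest of the $(n+1)^2$ centered errors has mean at most $C\ell\sqrt{(\log n)/n}$.

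(b) By \eqref{eq:cap}, $|R^\ell_{\mu_n}-R^\ell_\mu|\le Z_\ell$ everywhere. Let $B=R_\mu(D/2,P)+1$, and let $\alpha$ be either $\mu$ or $\mu_n$. Then $R^\ell_\alpha(D/2,P)\le B$, so some $D'\le D/2+B/\ell\le3D/4$ has $R_\alpha(D',P)\le B$. By convexity, $R_\alpha(\cdot,P)$ has slope at least $-4B/D\ge-\ell$ to the right of $D$. Hence $R^\ell_\alpha(D,P)=R_\alpha(D,P)$ for both sources.

(c) Let $D=D_\mu(R,P)$. Then $R^\ell_{\mu_n}(D,P)\le R+Z_\ell$, so $\mu_n$ achieves the point $(R+Z_\ell,\ D+(R+Z_\ell)/\ell,\ P)$. Mix it with $(0,2,0)$, giving the latter weight $Z_\ell/(R+Z_\ell)$. This shows
\[
D_{\mu_n}(R,P)\le D_\mu(R,P)+R/\ell+2Z_\ell/R.
\]
The same argument applies with the sources exchanged. Take $\ell=\frac14\log n$. Then $K_\ell\le\sqrt n$, and (a) gives $\E Z_\ell\le Cn^{-1/5}$.
\end{proof}

\subsection{Wasserstein and total variation case}

Lemma~\ref{lem:tail} ignores the perception term. For standard costs, using that term lowers the exponent from $2\lambda$ to $\Lambda$.

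\begin{lemma}\label{lem:sharp}
For a standard cost and any coupling $X\sim\mu$, $X'\sim\mu$,
\[
\Prob\{e^{s(X,X')}>t\}\le e^\Lambda/t\qquad(t>0).
\]
\end{lemma}

\begin{proof}
Let $A$ be the event in question, and assume that its probability $q$ is positive. By \eqref{eq:g}, $s(x,x')=\phi(x)+\psi(x')-g(|x-x'|^2)$. Add $\gamma c(x',y)$ to both sides of \eqref{eq:cond} and minimize over $y$. Since $m\in\X$ and $V\le1-|m|^2$, this gives
\[
\E_A\phi(X)+\psi(x')\le\log(1/q)+\lambda(1-|m|^2)+g(|m-x'|^2).
\]
Substituting $x'=X'$ and averaging over $A$,
\begin{equation}\label{eq:key}
\log(qt)\le\lambda(1-|m|^2)+\E_Ag(|m-X'|^2)-\E_Ag(|X-X'|^2).
\end{equation}

For TV we have $0\le g\le\gamma$, so $qt\le e^{\lambda+\gamma}$. Lemma~\ref{lem:tail} gives $qt\le e^{2\lambda}$, and the smaller of these bounds is $e^\Lambda$.

For $W_p^p$, the function $u\mapsto g(u^2)$ is convex, being the infimal convolution of $\lambda u^2$ and $\gamma|u|^p$. As $g$ is also concave, it is differentiable at $1$. Put $a=g'(1)$, so that $0\le a\le g(1)\le\lambda$. For $0\le u\le1$, concavity gives $g(u^2)\ge au^2$. For $1\le u\le2$, convexity gives $g(u^2)\ge a(2u-1)\ge au^2/2$. With $m'=\E_AX'$, it follows that
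\[
\E_Ag(|X-X'|^2)\ge\tfrac a2|m-m'|^2 .
\]
On the other hand, $g$ lies below its tangent at $1$ and $|X'|\le1$, so
\[
\E_Ag(|m-X'|^2)\le g(1)+a\big(|m|^2-2\langle m,m'\rangle\big).
\]
Inserting both bounds in \eqref{eq:key} yields
\[
\log(qt)\le\Lambda-(\lambda-a)|m|^2-\tfrac a2|m+m'|^2\le\Lambda.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
For a standard cost, every source in the unit ball of any $\R^d$, and all $\lambda,\gamma\ge0$,
\[
\big(\E|L_{\mu_n}-L_\mu|^2\big)^{1/2}\le C(1+\lambda)^2\sqrt{e^\Lambda/n}.
\]
\end{theorem}

\begin{proof}
Integrating the tail bound of Lemma~\ref{lem:sharp} up to $e^{8\lambda}$ gives $\E e^{s(X,X')}\le(1+8\lambda)e^\Lambda$ under every coupling. So $\omega(T)\le(1+8\lambda)e^\Lambda/T$. Apply Theorem~\ref{thm:bias} with $T=\sqrt{ne^\Lambda}$, and Lemma~\ref{lem:conc}.
\end{proof}

\begin{corollary}\label{cor:alg}
For a standard cost and any source in the unit ball, Algorithm~\ref{alg} with
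\[
n=\lceil C(1+\lambda)^4e^\Lambda/\varepsilon^2\rceil,\qquad k=1+\lceil9(\lambda+\gamma)^2/\varepsilon^2\rceil
\]
computes $L_\mu$ with root-mean-square error at most $\varepsilon$. It uses $O(dn^2)$ arithmetic operations for the Gram matrix, followed by a computation whose size does not depend on $d$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sharp} and Lemma~\ref{lem:finite}, sampling and restricting the alphabet each contribute at most $\varepsilon/3$. The finite program has $O(n^{k+1})$ variables, and the entries of its two matrices lie in $[0,4]$.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{Lower bounds for all estimators}

In this subsection $\X$ is the whole unit ball and the cost is standard. The next lemma shows that the RDP Lagrangian contains the entropy of an alphabet of size about $e^\Lambda$.

\begin{lemma}\label{lem:ent}
If $\mu$ is supported on the basis vectors $e_1,\dots,e_N$ of $\R^N$ and has Shannon entropy $H(\mu)$, then
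\[
H(\mu)-(N-1)e^{-\Lambda}\le L_\mu\le H(\mu).
\]
\end{lemma}

\begin{proof}
For the upper bound take $Y=X$. For the lower bound take any triple. Let $w$ be the posterior probability vector of $X$ given $Y$, and let $w_*=\max_iw_i$. Then $w=\E[X|Y,X']$ and $|w|^2\le w_*$. By \eqref{eq:g},
\[
\E[\lambda|X-Y|^2+\gamma c(X',Y)\mid Y,X']\ge\lambda(1-|w|^2)+g(|w-X'|^2).
\]
We have $|w-X'|^2\ge1-2w_*+|w|^2$, and the right side lies in $[0,1]$. On that interval $g(v)\ge g(1)v$. Since $g(1)\le\lambda$, the conditional cost is at least
\[
\Lambda-(\lambda-g(1))|w|^2-2g(1)w_*\ge\Lambda(1-w_*).
\]
Finally, $I(X;Y)=H(\mu)-\E H(w)$, and \eqref{eq:DV} gives
\[
H(w)-\Lambda(1-w_*)\le\log(1+(N-1)e^{-\Lambda})\le(N-1)e^{-\Lambda}.\qedhere
\]
\end{proof}

Let $n^*(\lambda,\gamma,\varepsilon)$ be the least $n$ such that, in every dimension, some estimator based on $n$ samples has root-mean-square error at most $\varepsilon$ for $L_\mu(\lambda,\gamma)$, for every source in the unit ball.

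\begin{theorem}\label{thm:lower}
There are absolute constants $\lambda_0,\varepsilon_0,C>0$ such that, for every standard cost, $\lambda\ge\lambda_0$, $\gamma\ge0$ and $0<\varepsilon\le\varepsilon_0$,
\[
\frac1C\Big(\frac{e^\Lambda}{\lambda}+\frac1{\varepsilon^2}\Big)\le n^*(\lambda,\gamma,\varepsilon)\le C\,\frac{\lambda^4e^\Lambda}{\varepsilon^2}.
\]
In particular, $\log n^*=\Lambda+O(\log(\lambda/\varepsilon))$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:sharp}. For the lower bound we use the following consequence of \cite[Theorem~1]{WY}; see also \cite{VV}. There are absolute constants $c_0,c_1\in(0,1)$ such that, for large $N$ and $n\le c_0N/\log N$, every estimator of entropy from $n$ samples has root-mean-square error at least $c_1$ for some distribution on $N$ symbols.

Take $\varepsilon_0=c_1/3$ and $N=\lfloor c_1e^\Lambda/3\rfloor$. By Lemma~\ref{lem:ent}, an estimator of $L_\mu$ with error $\varepsilon$ estimates entropy on $N$ symbols with error at most $2c_1/3$. Hence $n^*>c_0N/\log N$, which gives the first term.

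For the second term, consider the sources $(1-t)\delta_{e_1}+t\delta_{e_2}$ with $1/4\le t\le1/2$. If $\lambda\ge4$, Lemma~\ref{lem:ent} shows that the values of $L$ at the two endpoints differ by at least $0.1$. Divide the interval into $\lceil\sqrt n\rceil$ equal parts. Across one of them, $L$ changes by at least $0.1/\lceil\sqrt n\rceil$. The laws of $n$ samples at its endpoints have relative entropy at most $1/3$. Le Cam's two-point bound gives $\varepsilon\ge1/(C\sqrt n)$.
\end{proof}

When the rate is fixed instead of the slope, the slope can be arbitrarily steep and the convergence is much slower.

\begin{theorem}\label{thm:rate}
Fix a standard cost, $R>0$ and $P\ge0$. For all sufficiently large $n$,
\[
\frac R{5\log n}\le\sup_d\ \inf_{\hat D}\ \sup_\mu\ \E|\hat D-D_\mu(R,P)|\le\frac{5R}{\log n},
\]
where $\hat D$ ranges over estimators based on $n$ samples and $\mu$ over sources in the unit ball of $\R^d$.
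\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:surface}(c). For the lower bound let $N=4n^2$, and let $d\ge N$ be large. Let $\alpha$ be uniform on $e_1,\dots,e_d$, and let $\beta$ be uniform on a uniformly random subset of $N$ of these vectors. In both experiments the sample contains a repetition with probability at most $1/8$. Given that it does not, it has the same law in both. So the two laws of the sample are at TV distance at most $1/8$.

Put $a=1+\min\{\E|Y|^2:\ \E c(e_1,Y)\le P\}$. For $\beta$, draw $X'$ independently of $X$, and generate $Y$ from the minimizing law with the coordinates of $e_1$ and $X'$ exchanged. Since $|\E X|=1/(2n)$, this achieves $(0,a+1/n,P)$. Mixing with the lossless point $(\log N,0,0)$ gives, for $\log N\ge R$,
\[
D_\beta(R,P)\le a+1/n-R/\log N .
\]
For $\alpha$, take any feasible triple, with $w$ and $w_*$ as in Lemma~\ref{lem:ent}. The same exchange of coordinates shows that $1+\E|Y|^2\ge a$. Therefore
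\[
\E|X-Y|^2=1+\E|Y|^2-2\E\langle w,Y\rangle\ge a-2\sqrt{\E w_*}.
\]
Fano's inequality gives $\E w_*\le(R+\log2)/\log d$. For large $d$, the two values of $D(R,P)$ thus differ by at least $R/\log(4n^2)-2/n$. By Le Cam's bound, every estimator has mean error at least $7/16$ of this gap in one of the experiments. This exceeds $R/(5\log n)$ for large $n$.
\end{proof}

\subsection{Memoryless sources}

For a particular source, Theorem~\ref{thm:bias} can be much stronger than its worst-case consequences. For memoryless sources it locates the exact exponential threshold of the plug-in estimator. Let $\alpha$ be a law on $[-1,1]$ and let $\mu=\alpha^{\otimes d}$. Both the distortion and the perception cost are now the unnormalized squared distance on $[-1,1]^d$.

\begin{theorem}\label{thm:product}
Fix $\tau>0$ and let $n=\lceil e^{\tau d}\rceil$. As $d\to\infty$, for all $\lambda,\gamma\ge0$ and $D,P>0$,
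\begin{align*}
d^{-1}L_{\mu_n}(\lambda,\gamma)&\to\min\{L_\alpha(\lambda,\gamma),\tau\},\\
d^{-1}R_{\mu_n}(dD,dP)&\to\max_{\lambda,\gamma\ge0}\big[\min\{L_\alpha(\lambda,\gamma),\tau\}-\lambda D-\gamma P\big]
\end{align*}
in probability. The second limit equals $R_\alpha(D,P)$ if and only if some maximizer $(\lambda,\gamma)$ in \eqref{eq:leg} for $\alpha$ satisfies
\[
R_\alpha(D,P)+\lambda D+\gamma P\le\tau .
\]
\end{theorem}

\begin{proof}
Dividing all points by $\sqrt d$ and multiplying both multipliers by $d$ puts us in the setting of Section~\ref{sec:rdp}, with $\X$ a cube. The $d$-fold product of a stationary plan for $\alpha$ is stationary for $\mu$, and its functions $\phi,\chi,\psi$ are sums over the coordinates. In particular $L_\mu=dL_\alpha$.

Suppose that $\tau=L_\alpha+4\eta$ with $\eta>0$, and take $T=e^{d(L_\alpha+3\eta)}$. We have $s(X,X')\le\phi(X)+\psi(X')$. Apply Hoeffding's inequality to each of the two sums. Under every coupling, $s$ exceeds $d(L_\alpha+2\eta)$ with probability at most $2e^{-\kappa d}$, for some $\kappa>0$ independent of $d$. Since $s\le8\lambda d$,
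\[
\omega(T)\le e^{-\eta d}+2(1+8\lambda d)e^{-\kappa d},\qquad T/n\le e^{-\eta d}.
\]
By Theorem~\ref{thm:bias} and Lemma~\ref{lem:conc}, $L_{\mu_n}-dL_\alpha\to0$ in mean square.

Suppose instead that $\tau\le L_\alpha$. Lossless reconstruction gives $L_{\mu_n}\le\log n$. For any $\eta\in(0,\tau)$, continuity provides $t\in(0,1)$ with $L_\alpha(t\lambda,t\gamma)=\tau-\eta$. By monotonicity and the first case,
\[
d^{-1}L_{\mu_n}(\lambda,\gamma)\ge d^{-1}L_{\mu_n}(t\lambda,t\gamma)\to\tau-\eta.
\]
This proves the first limit.

Since $R_{\mu_n}\ge0$ and $L_{\mu_n}\le\log n$, the supremum in \eqref{eq:leg} can be restricted to the compact set $\lambda D+\gamma P\le\tau+1$. The functions $d^{-1}L_{\mu_n}$ are $4$-Lipschitz in each multiplier, so they converge uniformly on this set, in probability. This gives the second limit. Its bracket is at most $L_\alpha-\lambda D-\gamma P\le R_\alpha(D,P)$. Equality holds throughout exactly when $(\lambda,\gamma)$ is a maximizer for $\alpha$ and $L_\alpha(\lambda,\gamma)\le\tau$.
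\end{proof}

\begin{remark}
The limiting region is the closed convex hull of the true region and the point $(R,D,P)=(\tau,0,0)$, which corresponds to memorizing the sample. The failure can start far below the ceiling $\log n$. For example, let $\alpha$ be uniform on $\{-1,1\}$ and take $P\ge4$, so that the perception constraint is void. Pinsker's inequality gives $R_\alpha(D,P)\ge(1-D)/2$, and $R_\alpha(1,P)=0$. For $0<D<1$, every maximizer in \eqref{eq:leg} therefore has $\lambda\ge1/2$ and intercept at least $1/2$. If $\tau<1/2$, the plug-in estimator underestimates the rate at every such $D$, however small that rate is.
\end{remark}

\section{Conclusion}\label{sec:end}

For bounded sources under squared error, a transport constraint on perception brings no curse of dimensionality to the RDP function. For TV and $W_p^p$ with $1\le p\le2$, the worst-case sample size has the exact exponent $\Lambda$, and solving the RDP problem of the empirical measure attains it.

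Some questions remain open. Theorem~\ref{thm:lower} identifies the exponent in $\lambda$ at fixed $\varepsilon$ and the order $\varepsilon^{-2}$ at fixed $\lambda$, but not their joint dependence. The finite model of Corollary~\ref{cor:alg} has a size independent of $d$, but it is too large to be practical. Unbounded sources and the Kullback--Leibler perception measure are not covered by our results.

\end{document}
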